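# Maintaining a Fleet of Markovian Deteriorating Systems with a Shared Pool of Imperfect Repairs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a fleet of independent, nonidentical, periodically inspected systems that draw their repairs from one pool of $B$ units over a finite horizon. Repairs may accelerate deterioration, and each system tolerates only a limited number of them between replacements. A replacement needs no unit and costs at most $R$. Assume that operating costs and transition laws are monotone in the deterioration level and the repair count. We construct a polynomial-time policy whose expected cost exceeds the Lagrangian lower bound, and hence the optimum, by $O(R\sqrt B\log(B+1))$. The constant does not depend on the fleet size, the horizon, the repair limits or the deterioration laws. The worst-case distance to the Lagrangian bound is thereby determined up to the logarithm. For policies that run the systems separately until the pool is empty, the worst-case loss is $\Theta(RB^{2/3})$, so coordination is necessary. This effect is due to imperfect repair. If repairs are perfect and the saving per repair does not increase over time, a single price gives a loss of at most $Re^{-B}B^{B+1}/B!$ relative to the Lagrangian bound, and this constant is sharp.

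**Keywords:** Reliability, limited repairs, spare parts, weakly coupled Markov decision processes, Lagrangian relaxation.

## 1 Introduction

This paper concerns the maintenance of many stochastically deteriorating systems that compete for a finite supply of repairs. After every inspection, each system is left alone, repaired or replaced. A repair consumes one unit of a common stock that is never replenished, and it may leave the system more prone to deterioration. The aim is to minimize the total expected cost of the fleet while respecting the stock on every sample path.

Deployed aircraft, remote installations and equipment supported by a final order of spare parts all operate in this way. Kurt and Kharoufeh [15] motivate their model of limited imperfect repairs partly by a finite stock of line-replaceable units, and they obtain the structure of the optimal policy for one system. When the stock serves a fleet, the state space grows exponentially with the number of systems. One then wants to know whether single-system solutions can still be assembled into a nearly optimal plan, and how much coordination this takes.

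Single systems with restricted repairs or replacements are also treated by Derman et al. [10], Lugtigheid et al. [16] and Icten et al. [14]. Olde Keizer et al. [18] solve small multi-component models with shared spares numerically. Vora et al. [20] split a maintenance budget among components in advance, without a guarantee relative to the optimum. Bhustali et al. [5] examine the cost of decentralized maintenance experimentally. The standard way to decompose such problems is to price the shared resource, which enforces the constraint only in expectation [1, 3, 6]; see also [17], and see [8] for a crew constraint that applies in each period.

Square-root losses are classical when requests for a finite stock arrive independently [2, 12]. In maintenance, however, each decision changes all later requests. A direct concentration argument gives a loss of order $RT\sqrt K$ for $K$ systems and $T$ periods, and Example 2 shows that the Lagrangian policy can indeed lose an amount proportional to $B$. Among the results known to us, the closest is that of Cheung [7]. It controls cumulative outcomes in one stationary communicating Markov decision process (MDP), with an error that grows with the horizon and the diameter.

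Our main result, Theorem 1, bounds the loss in terms of $R$ and $B$ alone, under the monotonicity assumptions of [15] and with time-dependent data. The systems share one number, which measures projected over- or under-consumption, and occasional early replacements steer it toward zero. Theorem 2 shows that without such communication the worst-case loss has exact order $RB^{2/3}$. Theorem 3 identifies the exact worst-case gap for perfect repairs with nonincreasing savings, where no communication is needed. The constants in Theorems 1 and 2 are not optimized, and we do not know whether the logarithm in Theorem 1 is necessary. The lower bounds use finite horizons without discounting.

Several ingredients have precedents. Hong et al. [13] let real systems follow simulated ones, Boutilier and Lu [6] track expected future spending, and exponential potentials for online balancing go back to Spencer [19]. Theorem 3 is related to the classical fact that a renewal count with increasing failure rate has variance at most its mean [4]. The new ingredients are a device for moving a system's expected consumption anywhere in a deterministic interval at the price of one replacement, and a concavity lemma that makes this control cheap at all scales at once.

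Section 2 formulates the model and its relaxation. Section 3 constructs the coordinated policy and proves the main bound. Section 4 examines how the bound depends on coordination and on the quality of repairs. Section 5 gives the examples that establish the lower bounds.

## 2 Model Description and Formulation

There are $K$ systems, decision epochs $t=0,\dots,T-1$, and a pool of $B\ge1$ units. All data may differ between systems, and we suppress the system index $i$ where possible. The state of a system is $x=(s,n)$. Here $s\in\{0,\dots,S\}$ is its deterioration level, with $S$ denoting failure, and $n\in\{0,\dots,N\}$ counts the repairs since the last replacement. Initial states are given, and states are ordered componentwise.

At each epoch all states are observed, and one action $a$ is applied to each system, moving it at once to a state $x^a$:

- Action 0 (wait) requires $s<S$, is free, and gives $x^0=x$.
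- Action 1 (repair) requires $n<N$, uses one unit, costs $M_t$, and gives $x^1=(0,n+1)$.
- Action 2 (replace) costs $R_t$ and gives $x^2=(0,0)$.

We suppose $0\le M_t\le R_t\le R$, with $R$ common to all systems. If the post-action state is $(s,n)$, the system incurs a cost $\ell_t(s,n)\ge0$, which includes operation, inspection and the expected failure penalty. It then moves to $(s',n)$ with probability $P_t(s'|s,n)$, independently of the other systems.

A policy may be randomized and history dependent, but it must never use more than $B$ units. Let $J^*$ be the minimum total expected cost. We call a policy *decentralized* if, until the pool is empty, each system acts only on its own history and its own independent randomization. Requests for repair are served while stock lasts, in any order, and arbitrary control is allowed once the pool is empty. Fixed prices and fixed divisions of the pool both give decentralized policies.

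Now remove the pool and charge an extra $\lambda\ge0$ per repair. The optimality equations of one system become $V_T^\lambda=0$ and

$$V_t^\lambda(x)=\min\left\{G_t^\lambda(x^0),\ M_t+\lambda+G_t^\lambda(x^1),\ R_t+G_t^\lambda(x^2)\right\},\tag{1}$$

where infeasible actions are omitted and

$$G_t^\lambda(s,n)=\ell_t(s,n)+\sum_{s'}P_t(s'|s,n)V_{t+1}^\lambda(s',n).$$

Define

$$\underline J(\lambda)=\sum_{i=1}^K V_{i,0}^\lambda(x_{i,0})-\lambda B,\qquad \underline J=\sup_{\lambda\ge0}\underline J(\lambda).\tag{2}$$

Adding $\lambda\cdot(\text{units used}-B)$ cannot increase the cost of a feasible policy, so $\underline J\le J^*$.

## 3 Structural Properties

The following assumptions hold throughout. They follow from Assumptions 1–3 of [15], and they allow the data to vary with time.

**Assumption 1 :** *The cost $\ell_t(s,n)$ is nondecreasing in $s<S$ and in $n$.*

**Assumption 2 :** *For every $j$, the tail $\sum_{s'\ge j}P_t(s'|s,n)$ is nondecreasing in $s<S$ and in $n$.*

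**Lemma 1 :** *For $\lambda\ge0$, the functions $V_t^\lambda$ and $G_t^\lambda$ are nondecreasing in the state, and $|V_t^\lambda(x)-V_t^\lambda(x')|\le R$ for all $x,x'$. For $\lambda\ge R$, they do not depend on $\lambda$.*

**Proof :** If $V_{t+1}^\lambda$ is nondecreasing, so is $G_t^\lambda$, by Assumptions 1 and 2. If $x\le x'$, every action $a$ feasible at $x'$ is feasible at $x$, and $x^a\le(x')^a$. Monotonicity follows by induction. Equation (1) then gives $G_t^\lambda(0,0)\le V_t^\lambda(x)\le G_t^\lambda(0,0)+R$. For $\lambda\ge R$, the replacement term in (1) is no larger than the repair term. $\square$

**Proposition 1 :** *There are a maximizer $\lambda^*\in[0,R]$ of (2) and a randomized Markov policy for each system, using only minimizers of (1) at $\lambda^*$, whose total expected number of repairs $\bar B$ satisfies $\bar B\le B$ and $\lambda^*\bar B=\lambda^*B$.*

**Proof :** The function $\underline J(\lambda)$ is concave and piecewise linear, and it decreases for $\lambda\ge R$. Let $\lambda^*$ be a maximizer. At each price, break ties in (1) toward the larger action. The terms of (1) are piecewise linear in $\lambda$, so the resulting policy is a fixed policy $\pi^-$ for all prices slightly above $\lambda^*$. If $\lambda^*>0$, it is likewise a fixed policy $\pi^+$ slightly below $\lambda^*$. By continuity, both use only minimizers at $\lambda^*$.

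The slopes of $\underline J(\cdot)$ show that $\pi^-$ uses at most $B$ repairs in expectation and $\pi^+$ at least $B$. If $\lambda^*=0$, take $\pi^-$. Otherwise, change the decision rules from $\pi^-$ to $\pi^+$ for one system and one epoch at a time, in increasing order of epochs. At a change that carries the expected count to or across $B$, randomize between the two rules so that the count equals $B$. $\square$

We call this the *base policy*. It is computable in polynomial time: $\lambda^*$ is a dual variable of the usual occupation-measure linear program [3], and $\pi^\pm$ follow by backward induction with lexicographic comparisons. Although Lemma 1 limits the effect of the current state on future *cost*, it does not limit the effect on future *consumption*. The main result overcomes this difficulty.

**Theorem 1 :** *Under Assumptions 1 and 2, there is a feasible policy whose expected cost $J$ satisfies*

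$$\underline J\le J^*\le J\le \underline J+16R\sqrt B\,\ln\left(1+2\sqrt B\right).$$

*The policy requires one linear program and a number of arithmetic operations, elementary function evaluations and random draws that is polynomial in $K$, $T$ and the sizes of the individual state spaces.*

If $\lambda^*>0$ and every repair costs at least $\underline M>0$, then $\underline J\ge\underline MB$, so the relative error is $O\big((R/\underline M)B^{-1/2}\log(B+1)\big)$.

The theorem also applies to fleets of the infinite-horizon discounted systems of [15]. Multiply the costs at epoch $t$ by $\beta^t$, and after epoch $T-1$ replace systems only on failure. Costs are nonnegative, so the distance to the infinite-horizon optimum is at most the stated error plus $\beta^TK(R+\max\ell)/(1-\beta)$.

The proof uses three lemmas. The first shows that the real fleet can imitate a simulated one whose states we may overwrite.

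A *phase* at epoch $t$ is a pair $z=(x,a)$ such that the base policy gives action $a$ positive probability in state $x$. Put $r(z)=1$ if $a=1$, and $r(z)=0$ otherwise. A *virtual fleet* starts in the given initial states, ignores the pool and follows the base policy, with one exception. After a system's phase is drawn and before its action is performed, we may *restart* it by substituting any phase of that epoch. Restarts must not anticipate the future. Let $C$ be the total number of virtual repairs and $F_0$ the number of restarts.

**Lemma 2 :** *Every virtual fleet yields a feasible policy with expected cost*

$$J\le\underline J+2R\,\mathbb EF_0+\lambda^*(\bar B-\mathbb EC)+R\,\mathbb E(C-B)^+\le\underline J+R\,\mathbb E\left[2F_0+|C-\bar B|\right].\tag{3}$$

**Proof :** We keep each real state at or below its virtual state. The real system copies the virtual action, except that it is replaced at a restart or when a repair is denied for lack of stock. These actions are feasible, and the post-action states remain ordered.

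By Assumption 2, the two next deterioration levels admit an ordered coupling. After observing the real level, draw the virtual one from its conditional law under this coupling. Given the past, the virtual levels then have the correct laws and are independent across systems.

There are at most $(C-B)^+$ denials. By Assumption 1, the real cost is therefore at most the virtual cost plus $RF_0+R(C-B)^+$. Every phase attains the minimum in (1) at $\lambda^*$, and a restart changes $V_t^{\lambda^*}$ by at most $R$. Telescoping gives

$$\mathbb E[\text{virtual cost}+\lambda^*C]\le\sum_iV_{i,0}^{\lambda^*}(x_{i,0})+R\,\mathbb EF_0=\underline J+\lambda^*\bar B+R\,\mathbb EF_0.$$

This proves the first inequality. The second uses $\lambda^*\le R$ and $\bar B\le B$. $\square$

Let $w_t(z)$ be the expected number of repairs of one system from epoch $t$ onward, starting in phase $z$ under the base policy. Put $w_T=0$. Then

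$$w_t(z)=r(z)+\mathbb E[w_{t+1}(z')\mid z].\tag{4}$$

Define the deterministic interval $I_t=[m_t,H_t]$ by

$$m_t=\min_zw_t(z),\qquad H_t=\max_{t\le u\le T}\max_zw_u(z).$$

Both endpoints are nonincreasing in $t$, by (4) and by definition respectively, and $I_T=\{0\}$.

Each virtual system carries a *forecast* $y$ and is either *live* or *frozen*. Initially it is live, and $y$ is its expected number of repairs under the base policy. Epoch $t$ has three steps.

1. Visit the systems in order and draw the new phase $z$ of each. A frozen system keeps its forecast. For a live system, a *freezing rule* either sets $y=w_t(z)$ and leaves it live, or freezes it with a chosen forecast $y\in I_t$.
2. Restart every frozen system for which $y-r(z)\notin I_{t+1}$. Use a phase $z'$ for which $w_t(z')$ is an endpoint of $I_t$ within distance 1 of $y$. The system becomes live, with forecast $w_t(z')$.
3. Perform the actions, and subtract 1 from the forecast of each repaired system.

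Thus a frozen system continues to follow the base policy, but its forecast is unaffected by chance. Define the *imbalance*

$$D=(\text{virtual repairs so far})+\sum_iy_i-\bar B.$$

It starts at zero and is unchanged by Step 3. Let $F$ count the freezings, so that $F_0\le F$. Let $d(y)$ be the distance from $y$ to the nearer endpoint of the current interval, which changes from $I_t$ to $I_{t+1}$ in Step 3.

**Lemma 3 :** *For every freezing rule, the following hold.*

*(i) Step 2 can be carried out, each forecast stays in its current interval, and the final imbalance is $D_T=C-\bar B$. Just before a live system is visited in Step 1, its forecast is the conditional mean of $w_t(z)$.*

*(ii) Let $\chi$ be nondecreasing and $\sigma$-Lipschitz on $[0,\infty)$, with $\chi(0)=0$. The initial value of $\sum_{i\text{ live}}\chi(d(y_i))$ plus its total increase over all Steps 2 and 3 is at most $\sigma(\bar B+C)$.*

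**Proof :** (i) Suppose $y\in I_t$. If $y-r(z)<m_{t+1}$, then $m_t\le y<m_t+1$, and a minimizing phase serves. If $y-r(z)>H_{t+1}$, then $H_t>H_{t+1}$, so $H_t$ is attained at epoch $t$. By (4), $y\le H_t\le H_{t+1}+1<y+1$, and a maximizing phase serves.

After Step 3, a frozen forecast lies in $I_{t+1}$ by construction. By (4), a live forecast equals the conditional mean of $w_{t+1}$, so it also lies in $I_{t+1}$. Drawing the next phases of other systems does not alter this mean. All forecasts end in $I_T=\{0\}$.

(ii) A restarted system enters the sum with $d=0$. In Step 3, $y-m$ increases by at most $m_t-m_{t+1}$, and $H-y$ by at most $r(z)$. Hence $d$ increases by at most $m_t-m_{t+1}+r(z)$. Initially $d(y)\le y-m_0$. Summing over epochs and systems proves the claim. $\square$

It remains to choose the freezing rule. Fix $U\ge10$. Define $\chi$ on $[0,\infty)$ and an even function $f$ on $\mathbb R$ by $\chi(0)=f(0)=0$ and

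$$\chi'(d)=\frac4U\left(\ln\frac{U+1}{d+1}\right)^+,\qquad f'(v)=\min\left\{1,\frac{e^{v/(2U)}-1}{U}\right\}\quad(v\ge0).$$

The function $\chi$ is concave and nondecreasing, with Lipschitz constant $\sigma=4\ln(U+1)/U<1$. It satisfies $\chi(U)=4-\sigma>3$. The function $f$ is convex and 1-Lipschitz, and

$$f(v)\ge|v|-v^*,\qquad\text{where } v^*=2U\ln(U+1).\tag{5}$$

Random changes in the forecasts tend to increase the convex function $f(D)$. The next lemma shows that, wherever freezing is not worthwhile, the concavity of $\chi$ compensates for this.

**Lemma 4 :** *Let $c\in\mathbb R$ and $m\le H$. Put $d(w)=\min\{w-m,H-w\}$ and $f_0=\min_{u\in[m,H]}f(c+u)$. Then*

$$h(w)=\min\left\{f(c+w)+\chi(d(w)),\ f_0+3\right\}$$

*is concave on $[m,H]$.*

**Proof :** Since $h$ is continuous, it suffices to prove concavity near each interior point $w$. If the first term of the minimum exceeds the second, $h$ is locally constant. Otherwise, write $v=|c+w|$ and $d=d(w)$. Then $\chi(d)\le3$, so $d<U$. Moreover, $[w-d,w+d]\subseteq[m,H]$ gives

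$$f(v)-f\big((v-d)^+\big)\le3.\tag{6}$$

If $v>v^*$, then $f$ is locally affine, and local concavity is immediate.

Suppose $v\le v^*$, and put $p=e^{v/(2U)}/U$, so that $p\le1+1/U\le1.1$. If $v\le d$, then $pd\le\sqrt e$. If $v>d$, then (6) and convexity give

$$3\ge d\,f'(v-d)=d\left(pe^{-d/(2U)}-\frac1U\right)\ge\frac{pd}{\sqrt e}-1.$$

In both cases $p(d+1)\le4\sqrt e+1.1<8$. The one-sided second derivatives of $f$ at $v$ are therefore at most

$$\frac p{2U}<\frac4{U(d+1)}=-\chi''(d).$$

This strict inequality persists nearby. Now $\chi(d(u))=\min\{\chi(u-m),\chi(H-u)\}$, and we have shown that each branch active at $u=w$ remains locally concave after $f(c+u)$ is added. Near $w$, the function $h$ is thus a minimum of concave functions. $\square$

**Proof of Theorem 1:** If $B<196$, use no restarts. By (3), $J-\underline J\le RB\le14R\sqrt B$, which suffices. Otherwise take $U=2\sqrt B\ge28$, so that $\sigma\le1/2$.

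Consider a live system in Step 1, with forecast $\bar y$ and imbalance $D$ just before its visit. Let $u$ be the point of $I_t$ nearest to $\bar y-D$. After observing $w=w_t(z)$, freeze the system at $u$ if and only if

$$f(D+w-\bar y)+\chi(d(w))>f(D+u-\bar y)+3.\tag{7}$$

We analyze this rule with the potential

$$\Gamma=f(D)+\sum_{i\text{ live}}\chi(d(y_i))+\#\{\text{frozen systems}\}+2\,\#\{\text{freezings so far}\}.$$

A freezing adds 3 to the last two terms. By (7), the visit therefore changes $\Gamma$ by $h(w)-f(D)-\chi(d(\bar y))$, where $h$ is the function in Lemma 4 with $c=D-\bar y$. By Lemma 3(i) and Jensen's inequality, the conditional mean of $h(w)$ is at most

$$h(\bar y)\le f(D)+\chi(d(\bar y)).$$

Hence Step 1 does not increase $\mathbb E\Gamma$. A restart raises $f(D)$ by at most 1 and removes one frozen system. All remaining changes are covered by Lemma 3(ii), so

$$\mathbb E[f(D_T)+2F]\le\sigma(\bar B+\mathbb EC)\le\sigma\left(2B+\mathbb E|D_T|\right).$$

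By (5),

$$\mathbb E\left[2F+(1-\sigma)|D_T|\right]\le2\sigma B+v^*=8\sqrt B\,\ln\left(1+2\sqrt B\right).$$

Since $\sigma\le1/2$, the bound follows from (3). The tables $w_t$ and $I_t$ are obtained by backward recursion. Each epoch then requires, per system, one coupled draw, one action draw and at most one test (7). $\square$

## 4 Sensitivity to Coordination and Repair Quality

In rule (7), the systems communicate only through $D$. We first determine what is lost when this link is removed.

**Theorem 2 :** *(i) Under Assumptions 1 and 2, some decentralized policy has expected cost at most $\underline J+10RB^{2/3}$.*

*(ii) For every $B\ge1040$, there is a finite-horizon fleet satisfying Assumptions 1 and 2, with time-independent data and $N=1$, in which every decentralized policy has expected cost at least $\underline J+RB^{2/3}/7000$.*

Together with Theorem 1, this shows that the worst-case difference between the best decentralized policy and the true optimum $J^*$ is $\Theta(RB^{2/3})$ as $B\to\infty$. Part (ii) is proved in Example 3.

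**Proof of part (i):** We use Steps 1–3 with a local freezing rule. Let $U=4B^{1/3}$, and consider a live system with forecast $\bar y$ and $\delta=d(\bar y)$. If $\delta\ge U$, freeze it at $\bar y$.

Otherwise let $e$ be the endpoint of $I_t$ nearer to $\bar y$, and put $X=|w_t(z)-e|$. Conditionally on the past, $\mathbb EX=\delta$. Set

$$\theta=\frac{\delta-\mathbb E\min\{X,U\}}{U-\mathbb E\min\{X,U\}}\in[0,1).$$

Freeze the system if $X\ge U$, and freeze it with probability $\theta$ if $X<U$. In either case, use the point of $I_t$ at distance $U$ from $e$. This point exists whenever it is needed, because $\theta>0$ implies $\mathbb P(X>U)>0$. The distance $X'$ of the new forecast from $e$ lies in $[0,U]$ and has mean $\delta$.

The changes of $D$ in Step 1 are thus martingale differences. Let $W$ be their sum and $Q$ the sum of their squares. With $\psi(d)=U^2-((U-d)^+)^2$, we have

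$$\mathbb E\psi(X')+\operatorname{Var}X'=\psi(\delta).$$

If the system freezes, then $\psi(X')=U^2$. If it stays live, then $\psi(d(y))\le\psi(X')$. Consequently Step 1 does not increase the expectation of

$$\sum_{i\text{ live}}\psi(d(y_i))+U^2F+Q,$$

where $F$ and $Q$ denote running totals. The same is clear when $\delta\ge U$. Since $\psi$ is $2U$-Lipschitz, Lemma 3(ii) gives $\mathbb E[U^2F+Q]\le2U(\bar B+\mathbb EC)$.

Each restart changes $D$ by at most 1, so $|D_T-W|\le F$ and $\mathbb EC\le\bar B+\mathbb EF$. It follows that

$$(U^2-2U)\,\mathbb EF+\mathbb EW^2\le4UB.$$

Because $U\ge4$, we obtain $\mathbb EF\le8B/U=2B^{2/3}$ and $\mathbb E|W|\le4B^{2/3}$. By (3), the loss is at most $R(3\,\mathbb EF+\mathbb E|W|)\le10RB^{2/3}$. $\square$

Next we remove the imperfection. We call repairs *perfect* if the counter $n$ is absent, so that repair and replacement both return a system to level 0 and only the pool limits repairs. This is the deterioration model of Derman [9], and Lemmas 1 and 2 and Proposition 1 hold for it unchanged.

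**Theorem 3 :** *Suppose that Assumptions 1 and 2 hold, repairs are perfect, and $R_t-M_t$ is nonincreasing in $t$ for each system. Then the base policy, with denied repairs turned into replacements, has expected cost*

$$J\le\underline J+R\,\frac{e^{-B}B^{B+1}}{B!}\le\underline J+R\sqrt{\frac B{2\pi}}.$$

*For every $B$, the supremum of $(J^*-\underline J)/R$ over such fleets equals $e^{-B}B^{B+1}/B!$.*

**Proof :** By Lemma 1, each decision rule of $\pi^\pm$ intervenes on an upper set of levels. The intervention is a repair if the price is below $R_t-M_t$, and a replacement otherwise. In the construction of Proposition 1, the price used by a system never decreases with time. Hence no repair can occur after an epoch at which a replacement rule may be used.

Write $X\le_{cx}Y$ if $\mathbb E\varphi(X)\le\mathbb E\varphi(Y)$ for all convex $\varphi$. This order is preserved by mixtures and independent sums. A Bernoulli variable precedes every integer-valued variable with the same mean, since a convex function lies above its chord through 0 and 1 at all integers.

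Let $C_t(s)$ count the repairs of one system from level $s$ at epoch $t$. We claim that there are $\mu_t\ge0$ and a nondecreasing function $g_t$ with values in $[0,1]$ such that

$$C_t(s)\le_{cx}\operatorname{Poi}(\mu_t)+\operatorname{Ber}(g_t(s)),\tag{8}$$

with independent summands. At $t=T$, take both parameters to be zero.

Assume (8) at $t+1$, and put

$$\bar g(s)=\sum_{s'}P_t(s'|s)g_{t+1}(s'),\qquad q=\bar g(0),\qquad\mu_t=\mu_{t+1}+q.$$

The function $\bar g$ is nondecreasing. From post-action level $s$, the number of later repairs precedes $\operatorname{Poi}(\mu_{t+1})+\operatorname{Ber}(\bar g(s))$. Moreover,

$$\operatorname{Ber}(\bar g(s))\le_{cx}\operatorname{Poi}(q)+\operatorname{Ber}(\bar g(s)-q),\qquad1+\operatorname{Ber}(q)\le_{cx}\operatorname{Poi}(q)+1.$$

For a repair rule, (8) therefore holds with $g_t=\bar g-q$ on the waiting set and $g_t=1$ on the repair set. For a replacement rule there are no later repairs, so $\mu_t=0$ and $g_t=0$ serve. For a mixture of two rules, average their functions $g_t$. This proves (8).

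Summing over the systems gives $C\le_{cx}\operatorname{Poi}(\bar B)$. By (3) without restarts,

$$J-\underline J\le R\,\mathbb E(\operatorname{Poi}(B)-B)^+=R\,e^{-B}B^{B+1}/B!.$$

Stirling's inequality gives the second bound, and Example 1 gives sharpness. $\square$

## 5 Extremal Illustrations

In the following examples the data do not depend on time, and $\ell=M=0$.

**Example 1:** Take $T=2$ and $K>B$ new systems with perfect repairs, $S=1$, failure probability $B/K$ and replacement cost $R$. Then $\underline J(\lambda)=B\min\{\lambda,R\}-\lambda B$, so $\underline J=0$. On the other hand,

$$J^*=R\,\mathbb E\left(\operatorname{Bin}(K,B/K)-B\right)^+\longrightarrow R\,e^{-B}B^{B+1}/B!\qquad(K\to\infty).$$

This completes the proof of Theorem 3. It also shows that the gap in Theorem 1 cannot have order smaller than $R\sqrt B$.

**Example 2:** With imperfect repairs, shifting one failure by one period can change a system's consumption completely. Fix an even $L\ge2$, and take $N=1$, $S=L+1$, replacement cost 1 and $T=L+2L(L+1)$.

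When $n=0$, the level rises by one each period. When $n=1$, it does the same, except that level 0 moves to level 2, and level 1 moves to level $2+\xi$ for a fair bit $\xi$. Assumptions 1 and 2 hold. A replaced system lasts $L+1$ periods and a repaired one lasts $L$. The initial state is $(1,1)$, which is never revisited. If left alone, the system fails at epoch $L-\xi$.

Suppose a policy performs $a$ replacements and $b$ repairs. To cover the horizon it needs $a(L+1)+bL\ge2L(L+1)+\xi$. With $j=a+b-2L-\xi$, this reads

$$b-\xi L\le j(L+1),$$

which also forces the integer $j$ to be nonnegative. Put

$$\gamma=\frac1{2(L+1)},\qquad\lambda=1-\gamma,\qquad\nu(\xi)=2L+\xi(1-\gamma L).$$

Then $j\ge2\gamma(b-\xi L)^+$, and hence

$$a+\lambda b-\nu(\xi)=j-\gamma(b-\xi L)\ge\gamma|b-\xi L|.\tag{9}$$

The left side can be made zero by acting only at failures. Use $2L$ replacements if $\xi=0$. Alternate $L+1$ replacements with $L$ repairs if $\xi=1$. The optimal priced cost is therefore $\mathbb E\nu(\xi)$, and every policy attaining it uses exactly $\xi L$ repairs.

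Let this system be the whole fleet, with $B=L/2$. The expected consumption at price $\lambda$ equals $B$, so $\lambda$ maximizes (2). The base policy has expected cost $\underline J$ and expected consumption at most $B$, so it is optimal at this price too. It thus leaves the entire pool unused when $\xi=0$.

By (9), any feasible policy has $J-\underline J\ge\lambda\,\mathbb E(B-b)$. Following the base policy until the pool is empty therefore loses at least $\lambda B/2\ge B/4$, whereas Theorem 1 gives a loss of order $\sqrt B\log(B+1)$.

**Example 3:** We now prove Theorem 2(ii). Let $k$ be the largest multiple of 4 with $16k^3+k^2\le B$. Then $k\ge4$ and $B<136k^3$. Put

$$L=32k,\qquad B_1=k^2L/2=16k^3,\qquad B_2=B-B_1\ge k^2.$$

The fleet contains $k^2$ independent copies of the system in Example 2, and $B_2$ systems of a second type. The latter start new, with $N=1$, $S=T-1$ and replacement cost 2, so that $R=2$. Their level rises by one each period when $n=0$, and jumps to $S$ when $n=1$. Such a system avoids replacement only if it is repaired at the last epoch.

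At the price $\lambda$ of Example 2, the expected consumption is $B_1+B_2=B$. Hence $\underline J=\sum_i\mathbb E\nu(\xi_i)-\lambda B_1$, where sums run over the first type. For any feasible policy, let $b=\sum_ib_i$ and

$$\Delta=\text{total cost}-\sum_i\nu(\xi_i)+\lambda B_1,$$

so that $\mathbb E\Delta=J-\underline J$. At least $(b-B_1)^+$ systems of the second type receive no unit. By (9),

$$\Delta\ge\gamma\sum_i|b_i-\xi_iL|+\lambda|b-B_1|\ge0.\tag{10}$$

If the pool is empty before the last epoch, all systems of the second type are replaced. Since $b-B_1\le B_2$, we then have $\Delta\ge(2-\lambda)B_2\ge k^2$.

Now let the policy be decentralized, and condition on all its private randomization. Let $Y_i(\xi_i)$ be the number of repairs that system $i$ would make before the last epoch if it always followed its local rule. Unless the pool empties before that epoch, $|b_i-Y_i(\xi_i)|\le1$ for all $i$. Call system $i$ *responsive* if $Y_i(1)-Y_i(0)\ge L/2$. There are two cases.

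1. At least $k^2/2$ systems are not responsive. Each has a value of $\xi_i$ for which $|Y_i(\xi_i)-\xi_iL|>L/4$. With probability at least $1/2$, at least $k^2/4$ of them take that value. On this event, either the pool empties early or (10) gives $\Delta\ge\gamma(k^2/4)(L/4-1)\ge k^2/64$.

2. More than $k^2/2$ systems are responsive. We use the theorem of Erdős [11]: for $n$ numbers, each at least $\delta>0$, a uniformly random subset sum lies in a given half-open interval of length $\delta$ with probability at most $2^{-n}\binom n{\lfloor n/2\rfloor}\le n^{-1/2}$. Condition also on the bits of the other systems, and take $\delta=L/2$. The interval $[B_1-2k^2,B_1+2k^2)$ consists of $k/4$ such intervals, so it contains $\sum_iY_i(\xi_i)$ with probability at most $\sqrt2/4<1/2$. Outside this event, either the pool empties early or $|b-B_1|\ge k^2$. Thus $\Delta\ge k^2/2$.

In both cases $\mathbb E\Delta\ge k^2/128$. Since $k^2>B^{2/3}/27$ and $R=2$, every decentralized policy satisfies $J-\underline J\ge RB^{2/3}/7000$. $\square$
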